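\documentclass{article}
\usepackage[american]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Observation}{Observation}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\mkf}{$(m,k)$--firm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Acc}{\mathrm{Acc}}

\begin{document}

\title{DBP scheduling under \mkf{} constraints: the complexity of exact tests and of choosing the initial $k$-sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known exact test for the Distance Based Priority (DBP) scheduler may simulate exponentially many hyper-periods, and no efficient way of choosing the initial $k$-sequences is known. We show that both difficulties are inherent, even on one processor when all tasks have the same period. We assume that DBP drops jobs which cannot finish on time and breaks ties in favor of the longest job. (i)~There is a fixed task set, in which only the constraint $(m,k)$ of one task varies, for which it is EXPSPACE-hard, with $k$ in binary, to tell whether DBP succeeds from the usual all-ones sequences or every scheduler fails, even on a slightly faster processor. Unconditionally, no deterministic test does this with $o(k)$ bits of memory, while $O(k)$ bits suffice. (ii)~If every $k$ is at most 18 and the task set is given in binary, DBP-schedulability and feasibility are PSPACE-complete. (iii)~In the latter setting, finding initial $k$-sequences from which DBP succeeds is PSPACE-hard even when they are guaranteed to exist.
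\end{abstract}

\section{Introduction}

A periodic task with an \mkf{} constraint must meet at least $m$ deadlines in every window of $k$ consecutive jobs. Hamdaoui and Ramanathan~\cite{HR} proposed this model together with the Distance Based Priority (DBP) scheduler. DBP records the last $k$ outcomes of each task, its $k$-sequence, and favors the task that is closest to a violation.

Goossens~\cite{G} showed that the $k$-sequences with which DBP starts matter: the customary choice $1^k$ can fail where another succeeds. He also gave an exact schedulability test, which simulates the schedule until its state repeats. He expected its cost to be reasonable for harmonic periods and limited $(m,k)$ parameters. He asked how to choose the initial $k$-sequences efficiently or optimally, and whether they influence the period of the schedule.

\paragraph{Related research.}
Li et al.~\cite{Li} give sufficient conditions for DBP-schedulability. The lower bounds that we know of concern the existence of a schedule, and not the behavior of DBP. Koren and Shasha~\cite{KS} prove NP-hardness in the skip-over model, where $m=k-1$. Quan and Hu~\cite{QH} prove strong NP-hardness for \mkf{} tasks. Pinwheel scheduling is the case of unit periods, unit execution times and $m=1$. It was shown to be NP-hard by Kleinberg and Mishra~\cite{KM} and PSPACE-complete by Fotakis et al.~\cite{F}. Hence \mkf{} feasibility is PSPACE-hard when the number of tasks is unbounded and the windows are exponentially long.

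Two of our devices have counterparts in~\cite{F}: information is stored in small displacements of recurring events, and a calendar is enforced up to reflection. The counters of Section~\ref{sec:automata}, which force blocks to have equal lengths and restart a computation, were used by Jeandel and Vanier~\cite{JV} to relate periodic tilings to linear space. The main new difficulty here is that one task system must do two things. It must force \emph{every} scheduler, from \emph{every} starting state, to carry out a computation. It must also make the greedy rule of DBP find that computation unaided, starting from $1^k$.

\paragraph{This research.}
Our lower bounds hold on one processor, for synchronous tasks with one common period and implicit deadlines. Numbers are written in binary. DBP drops jobs that cannot finish on time and breaks ties in favor of the longest job.
\begin{enumerate}
\item[(i)] Deciding whether DBP succeeds from $1^k$, whether it succeeds from some initial $k$-sequences, and whether any scheduler succeeds are all EXPSPACE-complete. This holds for a fixed task set in which the constraint of a single task is the only input. For that task set, simulation uses an optimal order of memory, and allowing a small constant error in the processor speed does not help (Theorem~\ref{thm:fixed}).
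\item[(ii)] The same problems are PSPACE-complete when every $k$ is at most 18 and the number of tasks is unbounded (Theorem~\ref{thm:bounded}). Harmonic periods and limited $(m,k)$ parameters therefore do not give a polynomial-time test unless $\mathrm{P}=\mathrm{PSPACE}$.
\item[(iii)] In the setting of (ii), unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm finds successful initial $k$-sequences, even for systems that are guaranteed to have them (Theorem~\ref{thm:choice}).
\end{enumerate}
We also show that the initial $k$-sequences can change the period of a successful DBP-schedule by a factor $2^{\Omega(k)}$ (Theorem~\ref{thm:period}). With constrained deadlines, all these results hold for EDF-DBP as well.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:automata} programs a finite automaton equipped with a delay line, and Section~\ref{sec:sim} turns such an automaton into a task system. Section~\ref{sec:tests} derives the results on exact tests and Section~\ref{sec:initial} those on initial $k$-sequences. Section~\ref{sec:conclusion} concludes.

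\section{Definitions and assumptions}\label{sec:model}

We use the discrete-time, non-preemptive model of~\cite{G}. Task $\tau_i$ releases a job at times $0,T_i,2T_i,\ldots$, with execution time $C_i$ and relative deadline $D_i\le T_i$. A schedule is \emph{valid} if, for all $i$, any $k_i$ consecutive jobs of $\tau_i$ include $m_i$ that meet their deadlines. A system is \emph{feasible} if it has a valid schedule.

The \emph{$k$-sequence} of $\tau_i$ lists its last $k_i$ outcomes, with 1 for a deadline met and 0 for a miss. It is an \emph{error state} if it has fewer than $m_i$ ones. The \emph{distance} of $\tau_i$ is the least number of further consecutive misses that gives an error state. A task at distance 1 is \emph{urgent}.

Whenever the processor is free, DBP starts a pending job of least distance among those that can still finish on time. Jobs that cannot are dropped, as in the examples of~\cite{G}. Ties go to the longest job, and then to the lowest index. In our systems the execution times are distinct, so for a suitable numbering this is simply tie-breaking by index.

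\begin{Definition}[Safe assignment]
An \emph{assignment} gives each task an initial $k$-sequence, possibly an error state. It is \emph{safe} if, when DBP starts from it, no $k$-sequence obtained by recording the outcome of a job is an error state. The \emph{all-ones assignment} gives $1^{k_i}$ to each $\tau_i$.
\end{Definition}

We study three decision problems. \textsc{Test} asks whether the all-ones assignment is safe. \textsc{Choice} asks whether some assignment is safe. \textsc{Feasibility} asks whether the system is feasible. A positive answer to one of them implies a positive answer to the next.

A system is \emph{single-period} if $T_i=D_i=T$ for all $i$. We then call $[tT,(t+1)T)$ \emph{slot $t$}. We call the execution time of a task $y$ its \emph{weight} $C(y)$, and write $C(F)$ for the total weight of a set $F$. The tasks of $F$ can all be executed in one slot exactly when $C(F)\le T$, with or without preemption. A task that does not complete its job in a slot \emph{misses} in that slot. A task has \emph{spacing} $g\ge2$ if its constraint is $(g-1,g)$, that is, if its misses must be at least $g$ slots apart.

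\begin{Lemma}[One slot of DBP]\label{lem:greedy}
Consider a single-period system with distinct weights, in which every task except possibly the lightest has a spacing, and a slot at which no task is in an error state. Let $F$ contain all urgent tasks and satisfy $C(F)=T$. Suppose that
\begin{itemize}
\item[$(*)$] every $y\notin F$ is heavier than the total weight of the non-urgent tasks of $F$ that are lighter than $y$.
\end{itemize}
Then DBP executes exactly $F$ in this slot.
\end{Lemma}

\begin{proof}
A non-urgent task has distance at least 2, and exactly 2 if it has a spacing. The distances of pending jobs do not change during the slot. So DBP scans the urgent tasks, then the others by decreasing weight, and executes those that fit. As long as its decisions agree with $F$, the remaining time is the weight of the unscanned part of $F$. The next task fits if it is in $F$, and by $(*)$ it does not fit otherwise.
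\end{proof}

\section{Automata with a delay line}\label{sec:automata}

A \emph{transducer} $\A$ has a finite state set $\Sigma$, a start state, and a partial transition function $\delta$ from $\Sigma\times\{0,1\}$ to $\Sigma\times\{0,1\}$. In each round it reads one bit and writes one bit. We feed its output back to its input through a line that may turn a 0 into a 1.

\begin{Definition}[Run]
A \emph{run with delay $L$} is a sequence $(\sigma_r,b_r,c_r)$, indexed by an interval of integers, such that $\delta(\sigma_r,b_r)=(\sigma_{r+1},c_r)$ and $b_r\ge c_{r-L}$ whenever the indices lie in the interval. It is \emph{exact} if these inequalities are equalities. The \emph{standard run} is the exact run that is in the start state at $r=0$, has $b_r=0$ for $r<L$, and continues as long as $\delta$ is defined.
\end{Definition}

\begin{Observation}\label{obs:loop}
A run on an infinite interval yields a run on $\Z$ that uses only states of the given run, and that is exact if the given run is.
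\end{Observation}

\begin{proof}
Two rounds $r<r'$ have the same state and the same $L$ previously written bits. Repeat the rounds $r,\ldots,r'-1$ in both directions.
\end{proof}

A \emph{bounded machine} is a deterministic one-tape Turing machine $M$ with the following property. For every $\ell\ge1$, when started on $\ell$ blank cells of which the first and last are marked, it stays on these cells and eventually accepts or rejects. Let $\Acc(M)$ be the set of accepted lengths $\ell$. By tape compression, every set of positive integers whose membership problem for $\ell$ is decidable in space $O(\ell)$ has this form.

\begin{Lemma}[Programming the line]\label{lem:program}
From a bounded machine $M$ one can compute in polynomial time a transducer $\A_M$ and an integer $w\ge4$ such that, for every $d\ge3$ and with delay $w(d-2)$:
\begin{enumerate}
\item[(a)] if $d\in\Acc(M)$, the standard run is infinite;
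\item[(b)] if there is a run on $\Z$, some divisor of $d$ is in $\Acc(M)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\Theta$ be the set of cell contents of $M$: a tape symbol, possibly with a control state. Put $\kappa=|\Theta|+1$. On $\ell$ cells, $M$ halts in fewer than $\kappa^\ell$ steps. One step of $M$ is given by a local rule on three adjacent cells. We let this rule fix halting configurations, and extend it arbitrarily to meaningless contents.

\emph{A stream of letters.} A \emph{letter} consists of a color in $\{0,1\}$, a digit in $\{0,\ldots,\kappa-1\}$ and a content in $\Theta$. We first describe a device that produces letters $x_j$. It gives $x_j$ the color opposite to that of $x_{j-d}$. Call a maximal interval of one color a \emph{block}. Blocks have length at most $d$, and their boundaries are $d$-periodic. The \emph{ancestor} of a block is the block $d$ positions earlier. The digits of a block of length $\ell$, least significant first, form its \emph{counter}. The block is \emph{full} if its counter is $\kappa^\ell-1$. Each block is produced as follows.
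\begin{enumerate}
\item Its counter is that of its ancestor plus one, modulo $\kappa^\ell$.
\item If the block immediately before it is full, its contents are the initial configuration of $M$ on $\ell$ cells. Otherwise they are obtained from its ancestor's contents by the local rule.
\item The device stops if it produces the rejecting state. It also stops at the end of the block if exactly one of the statements ``this block has counter zero'' and ``the block immediately before it is full'' is true.
\end{enumerate}
To produce $x_j$ the device needs only the letters $x_{j-d-1},x_{j-d},x_{j-d+1}$, whose colors reveal the block boundaries, and four flags. These are the carry, whether the digits of the current block are so far all zero, whether they are so far all $\kappa-1$, and whether the preceding block was full. The flags are set anew at the start of each block. Thus the device does not depend on $d$.

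Let $\bot$ be the letter with color 0, digit $\kappa-1$ and blank content. The device starts at $j=0$ as if it had just produced a full block of $d$ letters $\bot$, preceded by a letter of color 1.

\emph{Coding by bits.} Let $w$ be the number of letters, and code the letters by the words of length $w$ with a single 1. The transducer works in phases of $w$ rounds. In phase $j$ it writes the code of $x_j$ and reads a word, which it takes as the code of $x_{j-d+2}$. It interprets $0^w$ as $\bot$, and stops if it reads a second 1 in one phase. It has polynomially many states. In a run on $\Z$, each word read has at most one 1, and is bitwise at least the word written $d-2$ phases earlier, which has exactly one. The two words are therefore equal, and the run is a two-sided execution of the device.

(a) In the standard run all blocks have length $d$, and the ancestor of a block is the block immediately before it. The counter test of rule~3 never fails. The device repeats the accepting computation of $M$ on $d$ cells forever.

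(b) Number the blocks consecutively, and let $\ell_i$ be the length of block $i$. For some $p\ge1$, block $i$ is the ancestor of block $i+p$ for all $i$, and $\ell_1+\cdots+\ell_p=d$. By rule~1, the full blocks in $i+p\Z$ form an arithmetic progression of difference $p\kappa^{\ell_i}$. The blocks with counter zero in $i+1+p\Z$ form one of difference $p\kappa^{\ell_{i+1}}$. By rule~3, the second progression is the first shifted by one. Hence all blocks have the same length $\ell$, which divides $d$.

A block with counter zero holds the initial configuration on $\ell$ cells. Its next $\kappa^\ell-1$ descendants have nonzero counters, so they hold the successive configurations of $M$. None of these is rejecting, so $\ell\in\Acc(M)$.
\end{proof}

\section{Simulation by a task system}\label{sec:sim}

Fix a transducer $\A$ with at least one transition, and integers $h\ge2$ and $q\ge1$. We build a single-period system $\tau(\A,h,q)$ that simulates $\A$ with delay $L=h+q$. A written bit first spends $q+1$ rounds in the $k$-sequence of one task $X$. It is then relayed for $h-1$ rounds by tasks with short windows.

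We first add to the state of $\A$ a countdown that starts at $h-1$ and decreases in each round until it is zero. While it is positive, the bit read is treated as 0. This makes the first $h-1$ bits read from the start state irrelevant. It does not change the runs on $\Z$, in which the countdown is always zero. From now on $\Sigma$ and $\delta$ refer to the enlarged transducer.

A \emph{round} consists of 15 slots, numbered $0,\ldots,14$. It contains three \emph{stages}: stage 0 is slots $0,1$, stage 1 is slots $7,8$, and stage 2 is slots $12,13$. The first slot of a stage is \emph{early} and the second is \emph{late}. Each task that takes part in a stage will miss in exactly one of its two slots. If it misses late, and its spacing equals the gap to the next stage, then it is urgent in the next early slot. This is how information travels.

\begin{Example}
Suppose that 10 time units of an early slot remain for four tasks of weights $10,6,3,1$. If none is urgent, DBP executes the task of weight 10. If only the task of weight 1 is urgent, DBP executes those of weights $1,6,3$. The tasks executed early are the ones that will miss late. So a bit held by the lightest task has been copied into a choice between two heavier tasks, of weights 10 and 3.
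\end{Example}

\subsection{The data tasks}

There are $3h$ \emph{gadgets}. Gadget $j$, for $1\le j\le3h$, belongs to stage $(j-1)\bmod3$ and has a set $U_j$ of \emph{labels}. The \emph{basic tasks} are:
\begin{itemize}
\item the task $X$, and a \emph{state task} $S_\sigma$ for each $\sigma\in\Sigma$;
\item a \emph{head} $G^j_v$ for each $j$ and $v\in U_j$;
\item a \emph{tag} $Y^j_v$ for each $j\ge2$ and $v\in U_j$.
\end{itemize}
To each label $v$ of gadget $j$ corresponds a set $O^j_v$ of basic tasks, its \emph{option}. It consists of the \emph{inputs} $I^j_v$ and the other members listed in Table~\ref{tab:options}. Options of different gadgets of the same stage are disjoint.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|llll|}
\hline
gadget & labels $v$ & inputs $I^j_v$ & other members of $O^j_v$\\
\hline
$j=1$ & $0,1$ & none if $v=0$; $X$ if $v=1$ & $G^1_v$\\
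$2\le j\le3h-3$ & $0,1$ & $G^{j-1}_v$ & $G^j_v$, $Y^j_v$\\
$j=3h-2$ & $(\sigma,b)\in\Sigma\times\{0,1\}$ & $S_\sigma$, $G^{j-1}_b$ & $G^j_v$, $Y^j_v$\\
$j=3h-1$ & $\Sigma\times\{0,1\}$ & $G^{j-1}_v$ & $G^j_v$, $Y^j_v$\\
$j=3h$ & domain of $\delta$ & $G^{j-1}_v$ & $G^j_v$, $Y^j_v$, $S_{\sigma'}$, and $X$ if $c=1$\\
\hline
\end{tabular}
\caption{The options. In the last row, $\delta(v)=(\sigma',c)$.\label{tab:options}}
\end{table}

Gadget $j$ also has $|U_j|-1$ \emph{switches}. The basic tasks and the switches are the \emph{data tasks}. Let $N$ be their number and $B=10N$. The basic tasks receive the weights $1,B,B^2,\ldots$, group by group, in the order
\[
X,\quad Y^2,\ G^1,\quad Y^3,\ G^2,\quad\ldots,\quad Y^{3h},\ G^{3h-1},\quad G^{3h},
\]
with the state tasks inserted immediately after the group $G^{3h-3}$. The start state gets the lightest state task. The order within a group of tags is arbitrary.

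When we reach the group $G^j$, the input sets of gadget $j$ already have weights, and these are distinct. Give the labels \emph{ranks} $0,1,\ldots$ by \emph{increasing} input weight, and write $O^j[a]$, $I^j[a]$, $G^j[a]$, $Y^j[a]$ for the objects of rank $a$. The heads are ordered so that their weight \emph{decreases} with the rank. The switches are $H^j[a]$ for $1\le a<|U_j|$, with
\begin{equation}\label{eq:switch}
C(H^j[a])=C(O^j[a-1])-C(O^j[a]).
\end{equation}
We call $G^j[a-1]$ the \emph{parent} of $H^j[a]$.

The basic tasks lighter than a basic task $y$ weigh less than $C(y)/9$ in total. All members of $O^j[a]$ are lighter than the parent of $H^j[a]$, and all members of $O^j[a-1]$ except its head are lighter than $G^j[a]$. So a switch weighs less than its parent, but more than $8/9$ of it. It follows that the weights are distinct, that every data task except $X$ weighs more than 2, and that
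\begin{itemize}
\item[(W)] the data tasks lighter than a data task $y$ weigh less than $C(y)/2$ in total, once the switch with parent $y$, if there is one, is left out.
\end{itemize}

Table~\ref{tab:constraints} gives the constraints, and the stages in which each data task is said to \emph{participate}. Let $\Pi_\theta$ be the set of participants of stage $\theta$. It contains all options of the gadgets of that stage. The constraint of $X$ allows at most $2q+1$ misses in any $15q+3$ consecutive slots.

\begin{table}[ht]
\centering
\begin{tabular}{|lll|}
\hline
tasks & constraint & stages\\
\hline
heads of the gadgets of stage 0 & spacing 7 & 0, 1\\
heads of the gadgets of stage 1 & spacing 5 & 1, 2\\
heads of the gadgets $j<3h$ of stage 2; state tasks & spacing 3 & 0, 1, 2\\
heads of gadget $3h$; tags; switches & spacing 2 & 0, 1, 2\\
$X$ & $(13q+2,\ 15q+3)$ & 0, 2\\
\hline
\end{tabular}
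\caption{Constraints of the data tasks.\label{tab:constraints}}
\end{table}

A \emph{selection} for stage $\theta$ is obtained by choosing a rank $a_j$ for each gadget $j$ of that stage and taking the union of the sets
\[
O^j[a_j]\cup\{H^j[1],\ldots,H^j[a_j]\}.
\]
By~\eqref{eq:switch}, all selections for stage $\theta$ have the same weight $R_\theta=\sum_jC(O^j[0])$, where $j$ ranges over the gadgets of the stage.

\begin{Lemma}[Exact subsets]\label{lem:selection}
Every subset of $\Pi_\theta$ of weight $R_\theta$ is a selection for stage $\theta$.
\end{Lemma}

\begin{proof}
Use integer vectors with one coordinate per basic task. Represent a basic task by its unit vector, and $H^j[a]$ by the indicator vector of $O^j[a-1]$ minus that of $O^j[a]$. The weight of a task is its vector evaluated in base $B$. Let $Q\subseteq\Pi_\theta$ have weight $R_\theta$. The sum of its vectors differs from the indicator vector of the union of the rank-0 options of the stage by at most $N+1<B$ in each coordinate. The two vectors have the same value, so they are equal.

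Fix $j\ge2$. Let $y_a$ and $z_a$ indicate whether $Y^j[a]$ and $H^j[a]$ are in $Q$. Put $z_{|U_j|}=0$. Put $z_0=1$ if gadget $j$ belongs to stage $\theta$, and $z_0=0$ otherwise. The coordinate $Y^j[a]$ gives $z_a=z_{a+1}+y_a$, so the $z_a$ are non-increasing. Hence the switches of gadget $j$ in $Q$ form an initial segment $H^j[1],\ldots,H^j[a_j]$, which is empty if the gadget belongs to another stage. Subtracting these switches from both sides replaces $O^j[0]$ by $O^j[a_j]$.

The only switch of gadget 1 has vector $G^1_0-G^1_1-X$. In stage 0 we treat it in the same way, with $a_1=1$ if it is in $Q$ and $a_1=0$ otherwise. In stage 1 it is not in $Q$: the coordinate $X$ would be negative, since $X\notin\Pi_1$. In stage 2 it is not in $Q$: the coordinate $G^1_0$ would be positive, and no option of that stage contains $G^1_0$. What remains of the equation says that the basic tasks of $Q$ are the union of the options $O^j[a_j]$ of the stage.
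\end{proof}

\subsection{Guards and clocks}

We want data tasks of total weight $\Delta_s$ to miss in slot $s$ of each round, where
\[
\Delta_s=\begin{cases}
C(\Pi_\theta)-R_\theta&\text{if $s$ is the early slot of stage $\theta$,}\\
R_\theta&\text{if $s$ is the late slot of stage $\theta$,}\\
0&\text{otherwise.}
\end{cases}
\]
To enforce this we add 45 tasks, with indices $s$ taken modulo 15.

There are 30 \emph{guards}. Guard $V_s$ has spacing 15 and is \emph{assigned} to $s$. Guard $Z_s$ has spacing 7 and is assigned to $s$ and $s+7$. They receive their weights in the order $Z_0,\ldots,Z_{14},V_{14},\ldots,V_0$. Each weighs one more than the data tasks and the earlier guards together. Let $W$ be the total weight of the data tasks and guards, and put
\[
\Gamma_s=\Delta_s+C(V_s)+C(Z_s)+C(Z_{s-7}).
\]
Then $W\ge\Gamma_0>\Gamma_1>\cdots>\Gamma_{14}$.

There are 15 \emph{clocks} $K_s$, of spacing 15 and weight $3W-\Gamma_s$. Each is heavier than $W$, and their weights increase from $K_0$ to $K_{14}$. Finally, the period $T$ is the total weight of all tasks minus $3W$. So in every slot, \emph{the tasks that miss must weigh at least $3W$}.

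This completes $\tau(\A,h,q)$. It can be computed in time polynomial in the size of $\A$, in $h$ and in $\log q$. Only the constraint of $X$ depends on $q$.

\subsection{Every valid schedule is a run}

\begin{Lemma}[Arbitrary schedulers]\label{lem:sound}
There is an absolute constant $\gamma$ with the following property. Take a valid schedule of $\tau(\A,h,q)$ and discard its first $\gamma q$ slots. After shifting and possibly reversing time, in each remaining complete round $r$ the clock $K_s$ misses exactly in slot $s$, and exactly one state task $S_{\sigma_r}$ is executed in slot $0$. The $\sigma_r$ are the states of a run with delay $h+q$.

In particular, if $\tau(\A,h,q)$ is feasible, then $\A$ has a run on $\Z$ with that delay.
\end{Lemma}

\begin{proof}
The first three parts below make a bounded number of deductions, each of which may fail only in $O(q)$ further slots at the start of the schedule. We choose $\gamma$ so that all such slots are discarded.

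\emph{Clocks.} Since $W<3W$, some clock misses in every slot. Each clock misses at most once in 15 consecutive slots. So exactly one clock misses in each slot, and $K_s$ misses in the slots of one residue class $\varphi(s)$, where $\varphi$ is a permutation of $\Z/15\Z$. In those slots the other tasks that miss weigh at least $\Gamma_s$.

\emph{Guards.} We claim that a guard $y$ misses exactly in the classes $\varphi(s)$ for which it is assigned to $s$. Assume this for the heavier guards. In a slot of such a class, $y$ and the lighter tasks must then supply a weight of at least $C(y)$. The lighter tasks cannot do so, hence $y$ misses. For $y=V_s$, spacing 15 allows no further miss. For $y=Z_s$, spacing 7 forces
\[
\varphi(s+7)-\varphi(s)\equiv\pm7\pmod{15},
\]
and gaps of 7 and 8 slots allow no further miss. This proves the claim.

The sequence $\varphi(0),\varphi(7),\varphi(14),\ldots$ passes through all 15 residues in steps of $\pm7$. Two consecutive steps of opposite signs would repeat a residue, so all steps have the same sign. Hence $\varphi(s)=\varphi(0)+s$ for all $s$, or $\varphi(s)=\varphi(0)-s$ for all $s$. The constraints are invariant under shifting and reversing time, so we may assume that $\varphi(s)=s$. The data tasks that miss in slot $s$ of a round then weigh at least $\Delta_s$.

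\emph{Stages.} The misses of data tasks in the two slots of stage $\theta$ weigh at least $C(\Pi_\theta)$ in total. In one stage $X$ contributes at most 2. Every other data task misses at most once, and weighs more than 2.

All data tasks except $X$ are in $\Pi_1$, so they all miss in stage 1. Those of spacing 7 therefore cannot miss in stage 2. Hence all members of $\Pi_2\setminus\{X\}$ miss in stage 2, and $X$ misses there at least once. The tasks of spacing 5 therefore cannot miss in the next stage 0. Hence all members of $\Pi_0\setminus\{X\}$ miss in stage 0, and $X$ misses there at least once.

The $15q+3$ slots beginning with slot 0 of a round contain $q+1$ occurrences of stage 0 and $q$ of stage 2. These use all $2q+1$ misses allowed to $X$. Since $q\ge1$, such windows cover all slots. So $X$ misses exactly once in each of stages 0 and 2, and nowhere else.

Thus the data tasks that miss in the early slot and those that miss in the late slot of stage $\theta$ partition $\Pi_\theta$. Both lower bounds $\Delta_s$ hold with equality. By Lemma~\ref{lem:selection}, the participants that miss late, which are those executed early, form a selection.

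\emph{Transitions.} A selected head $G^j_v$ with $j<3h$ misses late, and its spacing equals the gap between its stage and the next. It participates in the next stage and cannot miss early there. So it belongs to the next selection, where it can only be an input of the option selected by gadget $j+1$. Likewise, the state task selected in stage 2 is an input of the next option selected by gadget $3h-2$.

Let $(\sigma_r,b_r)$ be the label selected by gadget $3h-2$ in round $r$. Gadgets $3h-1$ and $3h$ select the same label in that round. Hence $\delta(\sigma_r,b_r)$ is defined and equals $(\sigma_{r+1},c_r)$, where $c_r=1$ exactly when $X$ misses late in stage 2 of round $r$.

Suppose that $c_r=1$. If $X$ missed early in stage 0 of round $r+q+1$, it would have $2q+2$ misses in the $15q+3$ slots from $15r+13$ to $15(r+q+1)$. So it misses late, and gadget 1 selects label 1 in that round. This bit is passed from gadget to gadget and reaches gadget $3h-2$ after $h-1$ more rounds. Thus $b_{r+q+h}=1$, and we have a run. The last statement follows from Observation~\ref{obs:loop}.
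\end{proof}

\subsection{DBP follows the run}

\begin{Lemma}[The DBP-schedule]\label{lem:complete}
Consider $\tau(\A,h,q)$ and runs with delay $L=h+q$.
\begin{enumerate}
\item[(a)] If the standard run is infinite, the all-ones assignment is safe.
\item[(b)] For each exact run on $\Z$ there is a safe assignment, from which DBP produces the canonical schedule of that run, as defined below.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{The canonical schedule.} In round $r$, the last three gadgets select $(\sigma_r,b_r)$. For $0\le i\le h-2$, gadgets $3i+1$, $3i+2$ and $3i+3$ select $b_{r+h-1-i}$. In each stage the selection misses late and the other participants miss early. In addition, $K_s$ and the guards assigned to $s$ miss in slot $s$. All other jobs are executed. The tasks that miss in a slot weigh exactly $3W$, so the executed ones weigh exactly $T$.

In case (b), the outcomes before slot 0 define the assignment. In case (a) there are no misses before slot 0. In that case we also replace the irrelevant bits $b_0,\ldots,b_{h-2}$ so that gadgets $4,7,\ldots,3h-2$ select rank 0 in round 0. This is possible because the start state has the lightest state task. Gadget 1 also selects rank 0 in round 0, since $b_{h-1}=0$. In both cases gadget 1 selects $c_{r-q-1}$ in round $r$, except that in case (a) it selects 0 for $r\le q$.

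\emph{No error state occurs.} This is clear for clocks and guards. Take a data task of spacing $g$ and two consecutive stages in which it participates. Their early slots are at least $g$ apart. Equality holds only for $g=7,5,3$, with the first stage being $0,1,2$ respectively. In these cases a task that misses late in the first stage is a selected head or state task. It is an input of the next selection, so it misses late again.

For $X$, each miss and the $(2q+1)$-th miss after it must be at least $15q+3$ slots apart. A miss in stage 0 of round $r$ is paired with one in stage 2 of round $r+q$, at least $15q+11$ slots later. The miss in slot $15r+12+c_r$ is paired with the one in slot $15(r+q+1)+c_r$, exactly $15q+3$ slots later.

It follows that no urgent task misses. The same computations show that the inputs of a selected option could not miss early. Hence
\begin{itemize}
\item[(U)] in an early slot, the inputs of the selected options are urgent, except in the very first slot in case (a).
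\end{itemize}

\emph{DBP makes the same decisions.} By induction on the slots, it suffices to check condition $(*)$ of Lemma~\ref{lem:greedy} for each task $y$ that misses. If $y=K_s$, the lighter clocks have missed earlier in the same round and are urgent, and the other lighter tasks weigh $W<C(y)$. A guard is heavier than all lighter tasks together.

If $y$ is a data task, (W) gives $(*)$ unless $y=G^j[a]$ and the switch $H^j[a+1]$ is executed and not urgent. Consider this case. The slot belongs to a stage, since a data task misses. A switch executed in a late slot has just missed and is urgent, so the slot is early and the switch is in the selection. Thus gadget $j$ belongs to this stage and selects a rank $a'>a$. In particular, this is not the exceptional slot of (U).

Let $\mu$ be the weight of the lightest head of gadget $j-1$, or $\mu=1$ if $j=1$. Let $E$ be the total weight of the tasks lighter than $\mu$. The lightest head of a gadget is not a parent, so $E<\mu/2$ by (W).

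Every task with weight in $[\mu,C(y))$ is a head or switch of gadget $j-1$ or $j$, a tag of gadget $j+1$, a state task (only if $j=3h-2$), or $X$ (only if $j=1$). All these participate in the stage, so they are executed only if they are in the selection. The executed ones are therefore the inputs $I^j[a']$, which are urgent by (U), the switches $H^j[a+1],\ldots,H^j[a']$, and $G^j[a']$.

The members of $O^j[a]$ other than its head and inputs are lighter than $\mu$. By~\eqref{eq:switch}, the non-urgent executed tasks lighter than $y$ thus weigh at most
\[
E+C(O^j[a])-C(O^j[a'])+C(G^j[a'])
\ \le\ C(y)+2E+C(I^j[a])-C(I^j[a']).
\]
The input weights are multiples of $\mu$ and increase strictly with the rank. So the right-hand side is at most $C(y)+2E-\mu<C(y)$. This proves $(*)$.
\end{proof}

\begin{Observation}[EDF-DBP]\label{obs:edf}
With a common period and constrained deadlines, the construction also works when ties are broken by earliest deadline.
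\end{Observation}

\begin{proof}
Let $n$ be the number of tasks. Multiply the execution times by $n+1$, take the period $(n+1)T+n$, and give the $i$-th heaviest task the deadline $(n+1)T+i$. A set of jobs can meet its deadlines, in any order, exactly when its original weight is at most $T$. The deadlines are distinct, and they order the tasks by decreasing weight.
\end{proof}

\section{Exact schedulability tests}\label{sec:tests}

\subsection{Upper bounds}

The following is the argument of~\cite{G}, with the table of past states replaced by a counter.

\begin{Observation}\label{obs:upper}
\textsc{Test}, \textsc{Choice} and \textsc{Feasibility} are decidable in space polynomial in the input length and $\sum_ik_i$. If only the constraint $(m,k)$ of one task varies, \textsc{Test} and \textsc{Choice} are decidable with $O(k)$ bits.
\end{Observation}

\begin{proof}
At a multiple of the hyper-period the state consists of the $k$-sequences, so it has at most $2^{\sum k_i}$ values. For \textsc{Test}, simulate that many hyper-periods. If no error occurs, a state has repeated and none will ever occur. For \textsc{Choice}, do this for each assignment in turn. For \textsc{Feasibility}, start from the all-ones assignment, guess the scheduling decisions one at a time, and apply Savitch's theorem $\mathrm{NSPACE}(s)\subseteq\mathrm{DSPACE}(s^2)$~\cite{S}.
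\end{proof}

\subsection{One long window}

\begin{Theorem}[A fixed task set]\label{thm:fixed}
There are a constant $\varepsilon>0$ and single-period systems $\tau(q)$, $q\ge1$, with the following properties. One task has the constraint $(13q+2,15q+3)$, all others have $k_i\le15$, and nothing else depends on $q$. Given $q$ in binary, the problem of distinguishing
\begin{itemize}
\item[(Y)] the all-ones assignment is safe for $\tau(q)$, from
\item[(N)] $\tau(q)$ has no valid schedule, even with preemption and at speed $1+\varepsilon$,
\end{itemize}
is EXPSPACE-hard under polynomial-time reductions, and no deterministic algorithm solves it with $o(q)$ bits of memory. In particular, \textsc{Test}, \textsc{Choice} and \textsc{Feasibility} are EXPSPACE-complete.
\end{Theorem}

\begin{proof}
Because of the divisors in Lemma~\ref{lem:program}(b), we code words by integers none of which divides another. Let $p_i$ be the $i$-th prime. For a binary word $x$ of length $n\ge1$ and numerical value $\bar x$, put
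\[
d(x)=p_n\bigl(1+p_1\cdots p_{n-1}(2^n+\bar x)\bigr).
\]
This is computable in polynomial time and exceeds $2^n$. Words of equal length have distinct codes, with ratio less than 2. A word longer than $x$ has a larger code, which is not divisible by $p_n$. So no code divides another.

Let $A$ be a set of codes for which membership of $\ell$ is decidable in space $O(\ell)$. Write $A=\Acc(M)$, and take $\A_M$ and $w$ from Lemma~\ref{lem:program}. Put $\tau(q)=\tau(\A_M,2,q)$ and $\varepsilon=1/(2T)$. Weights are integers, so the same sets fit in a slot at speed $1+\varepsilon$ as at speed 1.

For a code $d$, let $q=w(d-2)-2$. If $d\in A$, then (Y) holds by Lemmas~\ref{lem:program}(a) and~\ref{lem:complete}(a). If $d\notin A$, no divisor of $d$ is in $A$, and (N) holds by Lemmas~\ref{lem:program}(b) and~\ref{lem:sound}.

It remains to choose $A$. By padding, there is an EXPSPACE-complete language $\Lang$ decidable in space $O(2^{|x|})$. Put $d(0x)$ in $A$ exactly when $x\in\Lang$. This gives EXPSPACE-hardness.

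On the codes $d=d(1x)$ we use the usual diagonalization. Read $x$ as the description of a Turing machine, with padding allowed. Run a universal simulation of that machine on the binary input $d$, limited to $d$ cells and $2^d$ steps. Put $d$ in $A$ unless the simulation accepts. The set $A$ is decidable in the required space.

An algorithm separating (Y) from (N) with $o(q)$ bits would give a machine that decides whether a code $d$ is in $A$ in space $o(d)$, and hence in time $2^{o(d)}$. Let $x$ be a sufficiently padded description of this machine. On $d=d(1x)$ the simulation finishes within its limits, so $d\in A$ exactly when the machine rejects $d$. This is a contradiction.

Membership in EXPSPACE follows from Observation~\ref{obs:upper}.
\end{proof}

By Observation~\ref{obs:upper}, $O(q)$ bits suffice to separate (Y) from (N), so the memory bound is tight. It rests on no complexity assumption. The gap in speed also rules out a polynomial-time approximation scheme for the least speed at which a system is feasible.

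\subsection{Short windows}

\begin{Theorem}[Bounded windows]\label{thm:bounded}
For single-period systems with all $k_i\le18$ and execution times in binary, it is PSPACE-hard to distinguish those for which the all-ones assignment is safe from those that are infeasible. On this class, \textsc{Test}, \textsc{Choice} and \textsc{Feasibility} are PSPACE-complete.
\end{Theorem}

\begin{proof}
Let $\Lang\in\mathrm{PSPACE}$ and let $x$ be a word. Choose $d\ge3$, polynomial in $|x|$, so that a fixed one-tape machine decides whether $x\in\Lang$ within $d$ cells. Build a bounded machine $M_x$ of polynomial size as follows. It counts its cells in its finite control and rejects unless there are exactly $d$. It then writes $x$ and runs the fixed machine. Thus $\Acc(M_x)=\{d\}$ if $x\in\Lang$, and $\Acc(M_x)=\emptyset$ otherwise.

Take $\tau(\A_{M_x},h,1)$ with $h=w(d-2)-1$. It is computable in polynomial time, and the constraint of $X$ is $(15,18)$. By Lemmas~\ref{lem:program}, \ref{lem:sound} and~\ref{lem:complete}, the all-ones assignment is safe if $x\in\Lang$, and the system is infeasible otherwise. Observation~\ref{obs:upper} gives membership in PSPACE.
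\end{proof}

\section{Choice of the initial $k$-sequences}\label{sec:initial}

\subsection{Finding a safe assignment}

The hardness of \textsc{Choice} does not by itself exclude an efficient \emph{optimal rule}: one that returns a safe assignment whenever there is one, and anything at all otherwise. Indeed, the all-ones assignment is such a rule on the instances constructed so far. The next theorem excludes it in general.

\begin{Theorem}[No efficient optimal rule]\label{thm:choice}
Let $\Lang\in\mathrm{PSPACE}$. From a word $x$ one can compute in polynomial time a single-period system, with all $k_i\le18$ and execution times in binary, such that
\begin{enumerate}
\item[(a)] the system has a safe assignment;
\item[(b)] given any safe assignment, one can decide in polynomial time whether $x\in\Lang$.
\end{enumerate}
Hence there is no polynomial-time optimal rule for this class unless $\mathrm{P}=\mathrm{PSPACE}$.
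\end{Theorem}

\begin{proof}
Take $d$ and $M_x$ from the previous proof. Let $M'_x$ be the same machine with the final answer of the fixed machine negated. The two machines give the same $w$. One accepts exactly the length $d$, and the other accepts nothing. Let $\A$ be the disjoint union of $\A_{M_x}$ and $\A_{M'_x}$, with either start state, and take $\tau(\A,w(d-2)-1,1)$.

By Lemma~\ref{lem:program} and Observation~\ref{obs:loop}, exactly one of the two parts of $\A$ has a run on $\Z$ with delay $w(d-2)$, and that part has an exact one. It is the part $\A_{M_x}$ exactly when $x\in\Lang$. Lemma~\ref{lem:complete}(b) gives (a).

Given a safe assignment, simulate DBP for $\gamma+30$ slots. Among the last 15, take the slot in which $K_0$ misses. The infinite DBP-schedule is valid, so by Lemma~\ref{lem:sound} exactly one state task is executed in this slot, and its state lies on an infinite run. That run stays in one part of $\A$. By Observation~\ref{obs:loop}, this is the part that has a run on $\Z$. The state task therefore reveals whether $x\in\Lang$.
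\end{proof}

\subsection{Influence on the period}

\begin{Theorem}[Two safe assignments]\label{thm:period}
There is a single-period task set, fixed except for the constraint $(m,k)$ of one task, with the following property. For infinitely many $k$ and a suitable $m$, one safe assignment gives a DBP-schedule with least period $15$ hyper-periods, and another gives one with least period $2^{\Omega(k)}$ hyper-periods.
\end{Theorem}

\begin{proof}
Let $M$ accept every length. Add to $\A_M$ a new state $\sigma$ with $\delta(\sigma,0)=(\sigma,0)$, and call the result $\A$. Take $\tau(\A,2,q)$ with $q=w(d-2)-2$, so that $k=\Theta(d)$. We apply Lemma~\ref{lem:complete}(b) to two runs.

The run that stays in $\sigma$ has a canonical schedule of period 15 slots. This period is least because of the clocks.

The second run is obtained from the standard run of $\A_M$ by Observation~\ref{obs:loop}. The period of its schedule is a multiple of 15 slots, say $15p$. The schedule determines the written bits, so these are $p$-periodic and contain at most $p$ different subwords of any given length. They contain the codes of blocks with all $\kappa^d$ counter values. Hence $p\ge\kappa^d\ge2^d$.
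\end{proof}

\section{Conclusion}\label{sec:conclusion}

Tasks that share one period and one processor can be made to compute, with a $k$-sequence as their memory. The same computation is forced on every valid schedule and is carried out by DBP with longest-job tie-breaking. As a result, exact DBP-schedulability and the existence of safe initial $k$-sequences are EXPSPACE-complete with a single long window, and PSPACE-complete with windows of length at most 18. Simulation is optimal in memory on a fixed task set, and the initial $k$-sequences cannot be chosen optimally in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$.

\paragraph{Future work.}
In Theorem~\ref{thm:fixed} the number of tasks is a large constant and $\varepsilon$ is very small. It would be useful to know how few tasks suffice, and which speedup makes a polynomial-time test possible. Our proofs do not cover equal execution times or arbitrary tie-breaking rules. Theorems~\ref{thm:bounded} and~\ref{thm:choice} use exponentially large execution times, and we do not know whether they hold for unary ones.

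\end{document}
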